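\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{A Golden-Ratio Threshold for Learning Rate Decay\\ on Multiscale Loss Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Kunin, Wu and Ying showed with a three-neuron network that inputs of different magnitudes make the loss multiscale, and they argued that multiscale losses call for learning rate decay. We ask whether decay can actually train this network. For inputs with density proportional to $x^{-1-a}$ on $[1,M]$, $a<1$, we determine how many steps randomly initialized gradient descent needs to reach the quadratic region around the minimum, under the best non-increasing schedule. The answer changes at $a_*=(3-\sqrt5)/2$, the inverse square of the golden ratio. Above $a_*$ it is $\Theta((\log M)^{1/(3a-a^2-1)})$, while every constant learning rate needs a power of $M$. Below $a_*$ it is $\Theta(M^{1-a})$, and decay gains at most a constant factor. At $a_*$ it is a power of $M$ whose exponent is an explicit function of the success probability. For $M=\infty$, every non-increasing schedule fails almost surely below $a_*$, and above $a_*$ we characterize the schedules that can converge.
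\end{abstract}

\section{Introduction}
A common explanation of learning rate decay is that the loss has structure at many scales. A large learning rate moves quickly across the wide wells, and smaller ones then resolve the narrow wells inside them. Ma, Kunin, Wu and Ying~\cite{ma} observed such structure in neural network losses and traced it to the training data. In their three-neuron network, an input of magnitude $x$ contributes a well of width $1/x$. They illustrated the benefit of decay on a landscape with two valleys. For the three-neuron loss with uniformly distributed inputs, they reported that gradient descent (GD) behaves chaotically.

This leaves a question. \emph{When the scales are created by the data, can a decaying schedule carry GD through all of them?} The difficulty is that the narrow wells are already present while the learning rate is large. An iterate that falls into one too early meets a huge gradient and is thrown back out, and the later, smaller learning rates may be unable to bring it back.

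In this work we answer the question for inputs with density proportional to $x^{-1-a}$ up to a largest magnitude $M$. We take $a<1$, which is the range in which the gradient grows towards the minimum. The loss is exactly quadratic for $|w|\le1/M$. Let $T_q(M)$ be the number of steps that the best non-increasing schedule needs to reach this region with probability $q\in(0,1)$ over the initialization. Put
\[
\varphi=\frac{1+\sqrt5}{2},\qquad a_*=\varphi^{-2}=0.3819\ldots,\qquad \theta_q=\frac{\varphi}{\varphi^2+\log(1/q)}.
\]
We prove the following.
\begin{enumerate}
\item Matching lower and upper bounds (Theorems~\ref{thm:lower} and~\ref{thm:upper}) give, as $M\to\infty$,
\[
T_q(M)=\begin{cases}
\Theta\big((\log M)^{1/(3a-a^2-1)}\big)&\text{if } a_*<a<1,\\
M^{\theta_q+o(1)}&\text{if } a=a_*,\\
\Theta(M^{1-a})&\text{if } a<a_*.
\end{cases}
\]
The lower bounds hold for the best iterate, and the upper bounds for the last one.
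\item A constant learning rate always needs a power of $M$, and for $a<a_*$ it reaches the quadratic region in the optimal order of time (Theorem~\ref{thm:const}). The uniform inputs of~\cite{ma} fall in this range.
\item For $a\le0$, a power of $M$ is needed under every predetermined positive schedule, including those with warm-up and restarts (Theorem~\ref{thm:any}).
\item For $M=\infty$ and $0<a<a_*$, no non-increasing schedule converges to the minimum with positive probability. For $a>a_*$ we give a necessary and sufficient summability condition (Theorem~\ref{thm:infinite}).
\end{enumerate}

\paragraph{Related works.}
The closest work is~\cite{ma}, from which we take the network and its loss. Its theorems concern a constant learning rate, and for nonconvex losses they give an absorbing ball. Kong and Tao~\cite{kong} showed that small scales can make deterministic GD behave like a noisy method. In their setting the small scales have bounded gradients, whereas here they produce heavy tails.

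Geometric decay is classical for subgradient methods on sharp convex functions~\cite{goffin}, and it extends to sharp weakly convex functions~\cite{davis}. Our Lemma~\ref{lm:safe} adapts that argument. It uses only the largest gradient, and gives $O(M^{1-a})$ on both sides of $a_*$. For stochastic gradient descent, optimal schedules in power-law regression models are studied in~\cite{bordelon,li}, and an exponential benefit of decay on nonconvex problems is shown in~\cite{ozgul}. Our dynamics has no gradient noise, although the condition in Theorem~\ref{thm:infinite} resembles those of stochastic approximation~\cite{robbins,nguyen}. Recent lower bounds for predetermined schedules~\cite{ye,jeong} are worst-case results over classes of convex functions. Here the loss is fixed and the schedule may be tuned to it. A gap between constant and gradient-dependent step sizes was proved in~\cite{zhang}.

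For $a=0$, the GD map is essentially Boole's transformation $v\mapsto v-1/v$~\cite{adler}. For general $a$ it is an intermittent map with a neutral fixed point at infinity. We borrow from~\cite{lsv,aimino} the idea of controlling such maps, and their time-dependent compositions, by an invariant family of densities. Those works prove loss of memory on a fixed interval. We need estimates that are uniform over all ways of shrinking the scale of the map, and we prove them directly. To our knowledge, the threshold and the complexities above are new.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} introduces the model and explains where the threshold comes from. Section~\ref{sec:free} develops the basic estimates. Lower bounds are proved in Section~\ref{sec:lower} and upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:infinite} treats $M=\infty$, and Section~\ref{sec:summary} concludes.

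\section{The multiscale loss from power-law data}\label{sec:model}

\subsection{The model}
The network of~\cite[Section 6]{ma} has one parameter $w$ and computes
\[
f(x,w)=1-(wx+1)_++2(wx)_+-(wx-1)_+=\min\{|xw|,1\}.
\]
All labels are zero, so the population loss is $L(w)=\int f(x,w)^2\,d\mu(x)$. Fix $a<1$, and let $\mu$ have density proportional to $x^{-1-a}$ on $[b,M]$. We take $b=1$, and for $a<0$ we also allow $b=0$. The uniform example of~\cite{ma} is $a=-1$, $b=0$. Throughout,
\[
p=1-a,\qquad k=1+p,\qquad \beta=\frac1{pk}.
\]
Then $\beta-1$ has the sign of $a-a_*$. At $a=a_*$ we have $p=1/\varphi$, $k=\varphi$ and $k/p=k+1=\varphi^2$.

We have $L'(w)=2w\int_0^{1/|w|}x^2d\mu(x)$. After a constant factor is absorbed into the learning rates $\eta_t>0$, GD reads
\begin{equation}\label{eq:gd}
w_{t+1}=w_t-\eta_tw_t\big(\min\{M,1/|w_t|\}^k-b\big)_+ .
\end{equation}
We call $\{|w|\le1/M\}$ the \emph{core}. The loss is quadratic there, and one step of the right size ends at the minimum $w=0$. If $b=1$, we call $\{|w|\ge1\}$ the \emph{plateau}. The gradient vanishes there, so GD never leaves it. If $b=0$ there is no plateau. Under $\PP$, the initial point $w_0$ is uniform on $(-1,1)$. This is the only randomness.

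\begin{definition}
For $q\in(0,1)$, $T_q(M)$ is the least $T$ such that some non-increasing schedule satisfies $\PP(\min_{t\le T}|w_t|\le1/M)\ge q$. The schedule may depend on $a,b,M,q$ and $T$, but not on $w_0$.
\end{definition}

\subsection{The origin of the threshold}
The following heuristic is not used in the proofs. For $1/M<|w|\ll1$ the gradient has size about $|w|^{-p}$, so each step lowers $y=|w|^k$ by about $k\eta$. Once $|w|<\eta^{1/k}$, the iterate jumps across the minimum. If $|w|=U\eta^{1/k}$ with $U$ small, it lands at $y\approx\eta U^{-pk}$ and needs about $U^{-pk}$ steps to return. If $U$ is roughly uniform on $(0,1)$, the mean return time is finite exactly when $p(1+p)<1$, that is, when $a>a_*$. When the mean is infinite, the time spent at any one learning rate is dominated by a few long excursions. Lowering the rate then strands a fixed fraction of the trajectories, however long one waits first.

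\section{Gradient descent outside the core}\label{sec:free}
We study the \emph{free iteration}
\begin{equation}\label{eq:free}
z_{t+1}=(1+b\eta_t)z_t-\eta_t\sgn(z_t)|z_t|^{-p},\qquad z_0=w_0,
\end{equation}
and write $r_t=|z_t|$ and $y_t=r_t^k$. We discard the countably many initial points whose orbit hits $0$. The free iteration agrees with GD up to and including the first time at which either lies in the core or the plateau. It also never leaves the plateau. Hence the two iterations first enter the core at the same time.

Step $t$ is a \emph{crossing} if $z_{t+1}$ and $z_t$ have opposite signs. Equivalently, $y_t<\hat\eta_t:=\eta_t/(1+b\eta_t)$. No crossing occurs on the plateau. At a crossing we put
\begin{equation}\label{eq:kick}
U_t=r_t/\hat\eta_t^{1/k}\in(0,1),\qquad X_t=(U_t^{-p}-U_t)^k,\qquad\text{so that}\qquad y_{t+1}=(1+b\eta_t)^p\eta_tX_t.
\end{equation}
A \emph{history} of length $t$ is an event that specifies which of the steps $0,\dots,t-1$ are crossings.

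The parameter $b$ can be scaled out. Let $\Lambda_t=\prod_{j<t}(1+b\eta_j)$. Then
\begin{equation}\label{eq:rescale}
v_t=z_t/\Lambda_t\quad\text{solves \eqref{eq:free} with $b=0$ and learning rates }\hat\eta_t/\Lambda_t^k .
\end{equation}
This keeps the crossings and the variables $U_t$ unchanged, and $|v_t|\le|z_t|$. A non-increasing schedule remains non-increasing.

It is convenient to use initial laws of full support. For $m\ge1$, let $r_0$ have density $\frac m{m+1}\min\{1,r^{-1-m}\}$ on $(0,\infty)$ under $\PP_m$. Conditioning on $r_0<1$ recovers $\PP$. So for every event $E$ determined by $r_0$,
\begin{equation}\label{eq:compare}
\PP_m(E)-1/m\le\PP(E)\le(1+1/m)\PP_m(E).
\end{equation}
Constants $c,C>0$ may depend on $a$, $m$, $q$ and a tolerance $\eps$. They never depend on $M$, the schedule, the time or the history.

\subsection{The motion between crossings}

\begin{lemma}\label{lm:drift}
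Suppose that none of the steps $i,\dots,j-1$ is a crossing, and let $\Sigma=\eta_i+\dots+\eta_{j-1}$. Then $y_i\le y_j+k\Sigma$. If $by_i<1$, then $y_t$ decreases during these steps and $(1-by_i)\Sigma\le y_i$. If in addition these learning rates are at most $\eta$, then for every $\eps>0$,
\begin{equation}\label{eq:fine}
(1-by_i)\Sigma\le(1+\eps)y_i/k+k\eta/\eps .
\end{equation}
\end{lemma}

\begin{proof}
At such a step, $y_{t+1}=y_t(1-u)^k$ with $u=\eta_t(1-by_t)/y_t<1$. Bernoulli's inequality gives $y_{t+1}\ge y_t-k\eta_t$. If $by_i<1$, then inductively $u\in(0,1)$ and $y_t$ decreases. Since $(1-u)^k\le\min\{1-u,1/(1+ku)\}$,
\[
y_t-y_{t+1}\ge(1-by_i)\,\eta_t\max\Big\{1,\frac k{1+ku}\Big\}.
\]
Summing gives the second claim. For~\eqref{eq:fine}, note that $ku\le\eps$ while $y_t\ge k\eta/\eps$, and that the remaining steps lower $y$ by at most $k\eta/\eps$ in total.
\end{proof}

\subsection{The distribution of a crossing}
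The next lemma shows that no schedule of the following two kinds can aim the iterate accurately:
\begin{itemize}
\item[(D)] the schedule is non-increasing;
\item[(A)] the schedule is arbitrary, $p>1$ and $m=1$.
\end{itemize}

\begin{lemma}\label{lm:dist}
Let $b=0$, and assume (D) or (A). There is $B=B(a,m)$ with the following property. For every $t\ge1$, the $\PP_m$-density $\rho$ of $r_t$, given any history of length $t$, is positive and locally Lipschitz on $(0,\infty)$, and almost everywhere
\begin{equation}\label{eq:dist}
|(\log\rho)'(r)|\le B/\max\{r,\eta_{t-1}^{1/k}\}.
\end{equation}
Under (A), $\rho(r)/r^p$ is also non-increasing.
\end{lemma}

\begin{proof}
Consider one step, and rescale $r$ so that its learning rate is $1$. The step maps $r$ to $v=|g(r)|$, where $g(r)=r-r^{-p}$. Each of the branches $r<1$ and $r>1$ is a bijection onto $(0,\infty)$. Given the branch, the new density $\tilde\rho(v)$ is proportional to $\rho(r)/g'(r)$. Put $p_1=\min\{1,p\}$. We have
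\[
g'=1+pr^{-k}>1,\qquad |g''|=k(g'-1)/r,\qquad rg'=r+pr^{-p}\ge p_1\max\{1,v\}.
\]
Thus $\ell=|(\log\rho)'|$ and $\tilde\ell=|(\log\tilde\rho)'|$ satisfy
\begin{equation}\label{eq:step}
\tilde\ell(v)\le\frac1{g'}\Big(\ell(r)+\frac{k(g'-1)}{rg'}\Big).
\end{equation}
In particular, at any point $r$ and for any $A>0$,
\begin{equation}\label{eq:smooth}
\ell(r)\le\frac Ar\quad\Longrightarrow\quad\tilde\ell(v)\le\frac{A+k}{p_1\max\{1,v\}}.
\end{equation}

\noindent\textbf{Case (D).} Let $B_0=(m+1+k)/p_1$ and $B=(B_0+k)/p_1$. We show by induction that $\ell(r)\le\min\{B_0\eta_{t-1}^{-1/k},B/r\}$ at time $t$. Initially $\ell(r)\le(m+1)/r$, so~\eqref{eq:smooth} gives the case $t=1$. Assume the bound at time $t$. Since $\eta_t\le\eta_{t-1}$, it implies $\ell(r)\le\min\{B_0,B/r\}$ in the units of step $t$. As $k/(rg')\le B_0$, inequality~\eqref{eq:step} gives $\tilde\ell\le B_0$. On the branch $r>1$ we have $v<r$, and~\eqref{eq:step} with $B\ge k$ gives $\tilde\ell(v)\le B/r\le B/v$. On the branch $r<1$ we have $\ell(r)\le B_0/r$, and~\eqref{eq:smooth} gives $\tilde\ell(v)\le B/v$.

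\medskip
\noindent\textbf{Case (A).} We show that $\log(r\rho(r))$ is $k$-Lipschitz in $\log r$ at all times. This holds initially and is unaffected by rescaling. Put $u=r^{-k}$ and
\[
J=\Big|\frac{d\log v}{d\log r}\Big|=\frac{1+pu}{|1-u|},\qquad\text{so that}\qquad \Big|\frac{d\log J}{d\log r}\Big|=\frac{k^2u}{(1+pu)|1-u|}.
\]
Since $v\tilde\rho(v)$ is proportional to $r\rho(r)/J$, its logarithm has slope in $\log v$ of absolute value at most
\[
\frac k{1+pu}\Big(|1-u|+\frac{ku}{1+pu}\Big).
\]
For $u<1$ the bracket is at most $1-u+ku=1+pu$. For $u>1$ it is at most $u-1+k/p\le1+pu$. This completes the induction. The monotonicity of $\rho(r)/r^p$ follows. We also get $\ell(r)\le(k+1)/r$, so~\eqref{eq:smooth} gives~\eqref{eq:dist}.
\end{proof}

\begin{lemma}\label{lm:kick}
Assume (D), with $b\in\{0,1\}$. Condition $\PP_m$ on a history of length $t+1$ in which step $t\ge1$ is a crossing. Then $U_t$ has a density between $e^{-B}$ and $e^B$ on $(0,1)$, and
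\[
c(1+x)^{-\beta}\le\PP_m(X_t>x\mid\text{history})\le C(1+x)^{-\beta}\qquad(x\ge0).
\]
As $x\to\infty$, this probability equals $(\kappa+o(1))x^{-\beta}$. The number $\kappa\in[e^{-B},e^B]$ may depend on the schedule and the history, but the $o(1)$ is uniform.
\end{lemma}

\begin{proof}
By~\eqref{eq:rescale} we may take $b=0$. By Lemma~\ref{lm:dist} and $\eta_t\le\eta_{t-1}$, the logarithm of the density of $U_t$ is $B$-Lipschitz on $(0,1)$. Let $\kappa$ be the limit of the density at $0$. The event $X_t>x$ is $U_t<u_x$, where $u_x^{-p}-u_x=x^{1/k}$. Finally, $u_x\sim x^{-\beta}$ as $x\to\infty$.
\end{proof}

In particular, under (D),
\begin{equation}\label{eq:small}
\PP_m(r_t\le1/M)\le e^B/(M\hat\eta_t^{1/k})\qquad(t\ge1).
\end{equation}
Indeed, either the right side exceeds $1$, or the event forces a crossing with $U_t\le1/(M\hat\eta_t^{1/k})$.

\section{The limits of learning rate decay}\label{sec:lower}

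\subsection{An estimate for the last iterate}
We compare two effects of a crossing. It uses up part of the remaining sum of learning rates, and it risks an excursion too long to return from.

\begin{lemma}\label{lm:main}
Let $b=0$, $n\ge0$ and $0<\delta\le1$. There is $\lambda_0=\lambda_0(a,m)>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $\beta<1$, then under (D) or (A), $\PP_m(y_n\le\delta)\le C\delta^{\lambda_0}$.
\item[(ii)] If $\beta>1$, then under (D), for all $\lambda\in(0,\lambda_0]$,
\[
\PP_m(y_n\le\delta)\le(1+C\lambda)\,\delta^\lambda\exp\big(Cn\lambda^{\beta/(\beta-1)}\big).
\]
\item[(iii)] Let $\beta=1$ and $\eps\in(0,1)$, and assume (D). Suppose that $N$ is large in terms of $m$ and $\eps$, and that $n+\delta/\eta_t\le N$ for all $t<n$. Then $\PP_m(y_n\le\delta)\le(1+C\lambda)\delta^\lambda$ with $\lambda=(1-\eps)/\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
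We always take $\lambda\le\lambda_0\le1/(2k)$. If $n=0$, the probability is at most $\delta^{1/k}$, so assume $n\ge1$. Put $s_t=\delta+\sum_{j=t}^{n-1}\eta_j$ for $t\le n$. The \emph{visits} are the crossings in $[1,n-1]$, together with the time $n$ if $y_n\le\delta$. At a visit, $y_t\le s_t$. Hence, by Lemma~\ref{lm:drift}, for $j\ge1$,
\begin{equation}\label{eq:alive}
\text{if there is a visit at or after time $j$, then }y_j\le ks_j.
\end{equation}
We also need the following fact, for $1\le i\le n$ and $x>0$.
\begin{itemize}
\item[$(*)$] The values of $r_i$ for which the first visit $t'\ge i$ exists and satisfies $s_{t'}\le x$ form a set of Lebesgue measure at most $(kx)^{1/k}$.
\end{itemize}
To see this, let $j\ge i$ be the first index with $s_j\le x$. For the values in question, the steps $i,\dots,j-1$ are not crossings, and $r_j\le(kx)^{1/k}$ by~\eqref{eq:alive}. The non-crossing branches are increasing with derivative greater than $1$, which proves $(*)$.

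\medskip
\noindent\textbf{Step 1: one excursion.}
In Steps 1 and 2, we condition on a history of length $t+1$ with a crossing at $t\in[1,n-1]$. Write
\[
s=s_t,\qquad\eta=\eta_t,\qquad X=X_t,\qquad R=s/\eta\ge1,\qquad H=\PP_m(X>kR).
\]
By~\eqref{eq:alive}, the next visit $t'$ exists with probability at most $1-H$. Put $D=(s-s_{t'})/s$ if it exists, and $D=0$ otherwise. Lemma~\ref{lm:drift} gives
\begin{equation}\label{eq:D}
D\le\min\{1+X,R\}/R.
\end{equation}
If $D>1/2$, then $\max\{y_{t+1},\eta\}\ge s/4$ and $y_{t+1}\le ks$. By~\eqref{eq:dist}, the density of $r_{t+1}$ at any such point is at most $C$ times its minimum over $[(ks)^{1/k},2(ks)^{1/k}]$. It is therefore at most $CH/s^{1/k}$. With $(*)$ we obtain
\[
\PP_m(t'\text{ exists},\ s_{t'}\le xs)\le CHx^{1/k}\qquad(x<1/2).
\]
Integrating this tail gives $\EE[(1-D)^{-\lambda}-1;\,D>1/2]\le C\lambda H$. For $D\le1/2$ we have $(1-D)^{-\lambda}-1\le\lambda(D+CD^2)$. Thus
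\begin{equation}\label{eq:one}
\EE\big[(s/s_{t'})^\lambda;\ t'\text{ exists}\big]\le1-H+C\lambda H+\lambda\,\EE[D+CD^2].
\end{equation}

\noindent\textbf{Step 2: the three regimes.}
We show that the right side of~\eqref{eq:one} is at most $1+\Gamma$, where $\Gamma=0$ in (i) and (iii), and $\Gamma=C\lambda^{\beta/(\beta-1)}$ in (ii).

In (i), since $D^2\le D$, it suffices to prove $\EE D\le CH$ and to take $\lambda_0$ small. Under (D), Lemma~\ref{lm:kick} and~\eqref{eq:D} give $H\ge cR^{-\beta}$ and $\EE D\le CR^{-\beta}$. Under (A), Lemma~\ref{lm:dist} shows that $\PP_m(U_t\le u)/u^k$ is non-increasing in $u>0$. For $U_t\le1/2$ we have $X\ge2^{-k}U_t^{-1/\beta}$, so $H\ge\PP_m(U_t\le cR^{-\beta})$. Since $k\beta=1/p$, it follows that
\[
\PP_m(U_t^{-1/\beta}\ge x)\le C(R/x)^{1/p}H\qquad(0<x\le R).
\]
Now $1+X\le2U_t^{-1/\beta}$ and $p>1$. Integrating over $x$ and using~\eqref{eq:D} gives $\EE D\le CH$.

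In (ii), we have $H\ge cR^{-\beta}$ and $\EE D\le C/R$. For small $\lambda_0$, the right side of~\eqref{eq:one} is at most $1-cR^{-\beta}+C\lambda/R$. Maximizing over $R$ gives $1+C\lambda^{\beta/(\beta-1)}$.

In (iii), we have $\EE D^2\le C/R\le CH$. Put $\eps'=\eps/4$. By~\eqref{eq:fine}, $RD\le C+(1+\eps')X/k$, and also $RD\le R$. Lemma~\ref{lm:kick} then gives
\[
\EE D\le\frac{(1+2\eps')\kappa\log R+C}{kR}.
\]
Moreover, $H\ge(1-\eps')\kappa/(kR)$ for large $R$, and $H\ge c/R$ for all $R\ge1$. The unknown number $\kappa$ cancels, and we get $\EE D\le((1+\eps)\log R+C)H$. By monotonicity of the schedule, $R\le n+\delta/\eta_t\le N$. So~\eqref{eq:one} is at most $1-H+\lambda((1+\eps)\log N+C)H$, which is at most $1$ for large $N$.

\medskip
\noindent\textbf{Step 3: iteration.}
Let $\tau_1<\tau_2<\cdots$ be the visits, and put $Z_i=s_{\tau_i}^{-\lambda}$. After the last visit, set $Z_i=\delta^{-\lambda}$ if that visit is $n$. In all other cases where $\tau_i$ does not exist, set $Z_i=0$. For $t<n$, the event $\tau_i=t$ is a union of histories of length $t+1$. Hence $\EE Z_{i+1}\le(1+\Gamma)\EE Z_i$.

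The density of $r_1$ is at most $2$, since both branches expand distances. So $(*)$ gives $\PP_m(\tau_1\text{ exists},\ s_{\tau_1}\le x)\le2(kx)^{1/k}$, and therefore $\EE Z_1\le1+C\lambda$. Finally, $Z_n=\delta^{-\lambda}\mathbf 1\{y_n\le\delta\}$. We conclude that $\PP_m(y_n\le\delta)\le(1+C\lambda)\delta^\lambda(1+\Gamma)^n$.
\end{proof}

\subsection{Lower bounds for all decaying schedules}
An iterate may also land in the core by chance, long before the schedule ends. The next proof accounts for this.

\begin{theorem}\label{thm:lower}
Fix $a<1$ and $q\in(0,1)$. As $M\to\infty$,
\[
T_q(M)\ge\begin{cases}
c(\log M)^{1/(3a-a^2-1)}&\text{if }a>a_*,\\
M^{\theta_q-o(1)}&\text{if }a=a_*,\\
cM^{1-a}&\text{if }a<a_*.
\end{cases}
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:rescale}, it suffices to treat the free iteration with $b=0$. Fix a non-increasing schedule of length $T\ge1$. Let $K\ge2$ and $\bar\eta=(KT^\beta/M)^k$, and let $n$ be the number of $t<T$ with $\eta_t\ge\bar\eta$. The constants $C$ below do not depend on $K$.

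An iterate in the core at a time $1\le t<n$ makes a crossing with $U_t\le1/(KT^\beta)$. By Lemma~\ref{lm:drift}, a crossing with $X_t>kT+1$ is the last one before time $T$, so there is at most one of these. By Lemma~\ref{lm:kick}, each crossing in $[1,T)$ is of this kind with conditional probability at least $cT^{-\beta}$. The expected number of crossings in $[1,T)$ is therefore at most $CT^\beta$. Since $U_t$ has bounded density, the core is entered before time $n$ with probability at most $1/M+C/K$.

Suppose instead that the core is entered at a time in $[n,T]$. At the first time $j\ge n$ that is a crossing or a time in the core, $y_j\le\bar\eta$. Lemma~\ref{lm:drift} gives
\[
y_n\le\delta:=(kT+1)\bar\eta\le C\big(KT^{1/p}/M\big)^k .
\]
With~\eqref{eq:compare}, we have shown that
\begin{equation}\label{eq:best}
\PP\Big(\min_{t\le T}|w_t|\le1/M\Big)\le\Big(1+\frac1m\Big)\Big(\frac1M+\frac CK+\PP_m(y_n\le\delta)\Big).
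\end{equation}
We now choose $T$ so that the right side is less than $q$ for large $M$, uniformly over schedules.

If $\beta<1$, take $m=1$, $K$ large and $T=\lfloor c_0M^p\rfloor$. Then $\delta\le C(Kc_0^{1/p})^k$. By Lemma~\ref{lm:main}(i), a small $c_0$ suffices.

If $\beta>1$, take $m=1$, $K$ large and $T=\lfloor c_0(\log M)^{\beta/(\beta-1)}\rfloor$. Then $\delta\le1/M$ for large $M$. Lemma~\ref{lm:main}(ii) with $\lambda=A/\log M$ bounds $\PP_m(y_n\le\delta)$ by $(1+o(1))\exp(-A+Cc_0A^{\beta/(\beta-1)})$. Choose $A$ large and then $c_0$ small. The exponent is $\beta/(\beta-1)=1/(1-pk)=1/(3a-a^2-1)$.

If $\beta=1$, take $T=\lfloor M^\theta\rfloor$ with $0<\theta<\theta_q$. Since $\theta_q<p$, we have $\delta\to0$. Lemma~\ref{lm:main}(iii) applies with $N=(k+2)T$ and gives
\[
\PP_m(y_n\le\delta)\le\exp\big(-(1-\eps)(\varphi/\theta-\varphi^2)\big)+o(1).
\]
Here $\varphi/\theta-\varphi^2>\log(1/q)$. It remains to choose $\eps$ small, then $m$ large, and then $K$ large.
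\end{proof}

\subsection{Schedules that need not decay}
For log-uniform inputs ($a=0$) and for heavier ones, monotonicity is not the obstacle.

\begin{theorem}\label{thm:any}
Let $a\le0$. There is $\nu=\nu(a)>0$ such that every predetermined positive schedule satisfies
\[
\PP\Big(\min_{t\le T}|w_t|\le1/M\Big)\le C(T+1)M^{-\nu}.
\]
For $a=0$ one can take $\nu=1$.
\end{theorem}

\begin{proof}
Pass to $v_t$ by~\eqref{eq:rescale}. For $a<0$, apply Lemma~\ref{lm:main}(i) under (A) with $\delta=M^{-k}$, use~\eqref{eq:compare}, and sum over $t\le T$. For $a=0$, each step is a map $v\mapsto v-\eta/v$. The two preimages of a point $v'$ are increasing in $v'$ and add up to $v'$, so the map preserves Lebesgue measure. This is Boole's identity; see~\cite{adler}. The density of $v_t$ thus stays at most $1/2$, and $\PP(|v_t|\le1/M)\le1/M$.
\end{proof}

\begin{remark}
These lower bounds come from fixing the learning rates in advance. The normalized iteration $w_{t+1}=w_t-2^{-t-1}\sgn L'(w_t)$ satisfies $|w_t|\le2^{-t}$, and reaches the core in $\lceil\log_2M\rceil$ steps for every $a$.
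\end{remark}

\section{Optimal schedules}\label{sec:upper}

\subsection{A schedule that is safe against the largest gradient}
The first schedule follows the argument for subgradient methods~\cite{goffin}.

\begin{lemma}\label{lm:safe}
Let $0<W<1$ and $\bar\eta\in(0,\infty]$. There is a non-increasing schedule with learning rates at most $\bar\eta$ and length at most
\[
C(1-W)^{-1}\big(W^k/\bar\eta+(WM)^p\big)
\]
under which GD maps all of $[-W,W]$ into the core.
\end{lemma}

\begin{proof}
We may assume $W>1/M$. The gradient in~\eqref{eq:gd} has size $h(r)=r(\min\{M,1/r\}^k-b)_+$ at $|w|=r$. We have $h\le M^p$ everywhere, and $h(r)\ge(1-W)r^{-p}$ on $[1/M,W]$.

Go through the radii $V=2^j/M$ with $j\ge1$ and $V<2W$ in decreasing order. The first is at least $W$. At radius $V$, use the rate $\eta=\min\{\bar\eta,V/(2M^p)\}$. Each step then satisfies
\[
|w_{t+1}|\le\max\{|w_t|-\eta h(|w_t|),\,V/2\}.
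\]
So $\lceil V^k/((1-W)\eta)\rceil$ steps bring every point with $|w|\le\min\{V,W\}$ into $[-V/2,V/2]$. This number is at most $C(1-W)^{-1}(V^k/\bar\eta+(VM)^p)$. Summing the geometric series over $V$ proves the lemma.
\end{proof}

\subsection{A schedule that passes the narrow wells}
For $\beta\ge1$ it pays to take some risk. We hold the learning rate for a while and then decay it exponentially.

\begin{lemma}\label{lm:cool}
Let $\beta\ge1$, $\eps\in(0,1/10)$, $m=1/\eps$ and $K=\lceil2k/\eps^2\rceil$. For a positive integer $N$, let
\begin{equation}\label{eq:schedule}
\eta_t=\frac{\eps}{kN}\exp\Big(-\frac{(t-KN)_+}{N}\Big).
\end{equation}
If $N$ is large enough, then for every $n\ge KN$ the free iteration satisfies
\[
\PP_m\big(\text{there is a crossing in }[n,n+KN]\big)\ge(1-3\eps)e^{-\gamma(n+KN)},
\]
where $\gamma=CN^{-\beta}$ if $\beta>1$, and $\gamma=1/((1-5\eps)N\log N)$ if $\beta=1$.
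\end{lemma}

\begin{proof}
For large $N$, we have $\eta_0<y_0\le1-\eps$ with probability at least $1-3\eps$. The first $KN$ rates add up to more than $1/\eps$. By Lemma~\ref{lm:drift}, the first crossing then lies in $[1,KN)$.

Condition on a history that ends with a crossing at $t\ge1$. Let $G\in[1,\infty]$ be the time until the next crossing. By Lemma~\ref{lm:drift}, $\eta_tX_t\le y_{t+1}\le kG\eta_t$. Hence
\begin{equation}\label{eq:gap}
G\ge\max\{1,X_t/k\}.
\end{equation}
Put $x_N=(1-4\eps)kN$. We claim that $X_t\le x_N$ implies $G\le KN$. Indeed, in that case~\eqref{eq:kick} gives $y_{t+1}\le(1+o(1))x_N\eta_t\le\eps$. By~\eqref{eq:fine}, the rates of the non-crossing steps that follow add up to at most
\[
\frac{(1+\eps)(1-4\eps)+o(1)}{1-\eps}\,N\eta_t\le(1-\eps)N\eta_t.
\]
On the other hand, $\sum_{j=1}^{KN}\eta_{t+j}\ge(1-e^{-K}-o(1))N\eta_t>(1-\eps)N\eta_t$. This proves the claim. Consequently,
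\[
\EE[e^{\gamma G};\,G\le KN]\ge1-\PP_m(X_t>x_N)+\gamma\,\EE\big[\max\{1,X_t/k\};\,X_t\le x_N\big].
\]
The right side is at least $1$ for large $N$, by Lemma~\ref{lm:kick}. For $\beta>1$, this is because $\PP_m(X_t>x_N)=O(N^{-\beta})$. For $\beta=1$, it is because
\[
\PP_m(X_t>x_N)=\frac{\kappa+o(1)}{(1-4\eps)kN},\qquad\EE[X_t;\,X_t\le x_N]=(\kappa+o(1))\log N.
\]

Let $\tau_1<\tau_2<\cdots$ be the crossings. Put $Z_i=e^{\gamma\tau_i}$ if $\tau_1\in[1,KN)$ and all gaps up to $\tau_i$ are at most $KN$, and put $Z_i=0$ otherwise. Stop the sequence at the first $\tau_i\ge n$. We have shown that $\EE Z_i$ is non-decreasing and that $\EE Z_1\ge1-3\eps$. The variable $Z_n$ is at most $e^{\gamma(n+KN)}$, and it vanishes unless there is a crossing in $[n,n+KN]$.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $a<1$ and $q\in(0,1)$. As $M\to\infty$, there is a non-increasing schedule with $\PP(|w_T|\le1/M)\ge q$ and
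\[
T\le\begin{cases}
C(\log M)^{1/(3a-a^2-1)}&\text{if }a>a_*,\\
M^{\theta_q+o(1)}&\text{if }a=a_*,\\
CM^{1-a}&\text{if }a<a_*.
\end{cases}
\]
\end{theorem}

\begin{proof}
For $a<a_*$, use Lemma~\ref{lm:safe} with $W=q$ and $\bar\eta=\infty$.

Let $\beta\ge1$, and take $\eps,m,K$ as in Lemma~\ref{lm:cool}. We will choose $N\to\infty$ with $N^{k+1}=o(M^k)$. Let $K'\ge1$ be a constant. Follow~\eqref{eq:schedule} until the last time $n$ at which $\eta_n\ge(K'N/M)^k$. For large $M$,
\begin{equation}\label{eq:n}
KN\le n\le N\big(K+k\log M-(k+1)\log N\big).
\end{equation}
We have $\sum_{t<n}\hat\eta_t^{-1/k}\le CN\eta_n^{-1/k}$, with $C$ independent of $K'$. By~\eqref{eq:small}, the free iteration enters the core before time $n$ with $\PP_m$-probability at most $1/M+C/K'$. Fix $K'$ so that this is at most $\eps$ for large $M$.

Suppose that the core is not entered before time $n$, and that there is a crossing in $[n,n+KN]$. Then the plateau is not entered up to time $n$ either, so $w_n=z_n$. By Lemma~\ref{lm:drift},
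\[
|w_n|\le W:=\big((kKN+1)\eta_n\big)^{1/k}\le CN^{1+1/k}/M=o(1).
\]
From time $n$ on, run GD with the schedule of Lemma~\ref{lm:safe}, taking $\bar\eta=\eta_n$. It ends in the core after at most $C(N+N^{p+p/k})$ steps. This is $O(N)$, since $p\le1/k$ gives $p+p/k\le1$. The whole schedule is non-increasing and has length $O(N\log M)$. By Lemma~\ref{lm:cool} and~\eqref{eq:compare}, it succeeds with probability at least
\begin{equation}\label{eq:success}
(1-3\eps)e^{-\gamma(n+KN)}-2\eps.
\end{equation}

If $\beta>1$, then $\gamma(n+KN)\le CN^{1-\beta}\log M$. This is at most $\eps$ for $N=\lceil C_0(\log M)^{1/(\beta-1)}\rceil$ with $C_0$ large. So~\eqref{eq:success} exceeds $q$ for small $\eps$, and the length is $O((\log M)^{\beta/(\beta-1)})$.

If $\beta=1$, take $N=\lceil M^\theta\rceil$ with $\theta_q<\theta<p=k/(k+1)$. By~\eqref{eq:n},
\[
\gamma(n+KN)\le\frac{\varphi/\theta-\varphi^2}{1-5\eps}+o(1).
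\]
Since $\varphi/\theta-\varphi^2<\log(1/q)$, the bound~\eqref{eq:success} exceeds $q$ for small $\eps$ and large $M$. Finally, $\theta$ can be taken arbitrarily close to $\theta_q$.
\end{proof}

\subsection{What decay gains over a constant learning rate}
Define $T_q^{\rm const}(M)$ in the same way as $T_q(M)$, but with constant schedules only.

\begin{theorem}\label{thm:const}
Fix $a<1$ and $q\in(0,1)$. For large $M$, $T_q^{\rm const}(M)\ge cM^{(2-a)/(3-a)}$. If $a<a_*$, then $T_q^{\rm const}(M)=\Theta(M^{1-a})$.
\end{theorem}

\begin{proof}
Take $m=1$. If $\eta\le c_0/T$, then by Lemma~\ref{lm:drift}, reaching the core by time $T$ requires $y_0\le M^{-k}+(k+1)c_0$. This has probability less than $q$ for small $c_0$ and large $M$. If $\eta>c_0/T$, then~\eqref{eq:small} and~\eqref{eq:compare} bound the success probability by $CT^{1+1/k}/M$. This proves the first claim.

Let $a<a_*$. Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, put $N=2M^p$ and $\eta=1/N$, and let $G$ be the gap after a crossing $t\ge1$ of the free iteration. If $y_{t+1}\le1/2$, Lemma~\ref{lm:drift} gives $G\le1+2Ny_{t+1}$. A crossing from outside the core lands at $r_{t+1}\le\eta M^p=1/2$. Hence a crossing with $G>N+1$ starts in the core.

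By~\eqref{eq:gap}, which holds for every non-increasing schedule, and by Lemma~\ref{lm:kick}, each crossing has $G>N+1$ with conditional probability at least $cN^{-\beta}$. We also have $\min\{G,N+1\}\le C(1+X_t)$, so $\EE\min\{G,N+1\}\le CN^{1-\beta}$. The gaps preceding the first long gap therefore have expected total length at most $CN^\beta\cdot N^{1-\beta}=CN$. If $\eta<y_0\le1-\eps$, the first crossing occurs in $[1,N/\eps]$. For small $\eps$, Markov's inequality and~\eqref{eq:compare} now show that the core is reached in $O(N)$ steps with probability at least $q$.
\end{proof}

This constant learning rate does not keep the iterate in the core. Below the threshold, then, decay lets GD stay near the minimum, but improves the time of arrival by at most a constant factor.

\section{Infinitely many scales}\label{sec:infinite}
Let $0<a<1$, $b=1$ and $M=\infty$. The inputs follow a Pareto law, and $L(w)=(2|w|^a-aw^2)/(2-a)$ on $[-1,1]$. There is no quadratic region, and we ask whether $w_t\to0$.

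\begin{theorem}\label{thm:infinite}
Let the schedule be non-increasing, and put $S_t=\min\{1,\sum_{j\ge t}\eta_j\}$. If $a<a_*$, then $\PP(w_t\to0)=0$. If $a>a_*$, then
\begin{equation}\label{eq:rm}
\PP(w_t\to0)>0\quad\Longleftrightarrow\quad\sum_{t\ge0}\Big(\frac{\eta_t}{S_t}\Big)^{\frac1{(1-a)(2-a)}}<\infty.
\end{equation}
\end{theorem}

\begin{proof}
The events $w_t\to0$ and $z_t\to0$ coincide and force $r_0<1$, so we may work with the free iteration under $\PP_1$. If $a<a_*$, then~\eqref{eq:rescale}, Fatou's lemma and Lemma~\ref{lm:main}(i) give $\PP_1(z_t\to0)\le C\delta^{\lambda_0}$ for every $\delta\in(0,1]$.

Let $a>a_*$, and put $R_t=S_t/\eta_t$. The series is $\sum R_t^{-\beta}$. Call a crossing $t\ge1$ \emph{mild} if $R_t\ge16$ and $X_t\le R_t/16$. At a mild crossing, $y_{t+1}\le2\eta_tX_t\le S_t/8$. By Lemma~\ref{lm:drift}, the next crossing $t'\le\infty$ satisfies
\begin{equation}\label{eq:mild}
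\sum_{t\le j<t'}\eta_j\le\eta_t(1+4X_t)\le S_t/2.
\end{equation}
In particular, $t'$ is finite.

Suppose that the series converges. Then $R_t\to\infty$, and we can choose positive $\eps_t\to0$ with $\sum(\eps_tR_t)^{-\beta}<\infty$. Condition on the history in which the first crossing occurs at time $t_0$. It has positive probability, since by~\eqref{eq:rescale} all branches are onto. For large $t_0$, Lemma~\ref{lm:kick} and a union bound show that, with conditional probability at least $1/2$, every crossing satisfies $X_t\le\eps_tR_t$. These crossings are all mild, so there are infinitely many. Each lands at $y_{t+1}\le2\eps_t$, and $y$ decreases between them. Hence $z_t\to0$.

Suppose now that the series diverges, and put $\pi_t=\min\{1,R_t^{-\beta}\}$. A crossing with $X_t>kR_t$ lands at $y_{t+1}>kS_t$, and it is the last crossing. If $S_t=1$, this is because it lands on the plateau. If $S_t<1$, it follows from Lemma~\ref{lm:drift}. Each crossing $t\ge1$ is of this kind with conditional probability at least $c\pi_t$. Therefore
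\[
\EE\sum_{\text{crossings }t\ge1}\pi_t<\infty.
\]
By Lemma~\ref{lm:kick}, a crossing fails to be mild with conditional probability at most $C\pi_t$, and $X_t$ has bounded conditional mean. So almost surely all but finitely many crossings are mild, and the sum of $\pi_t(1+X_t)$ over the crossings is finite. At a mild crossing, \eqref{eq:mild} gives $S_j\ge S_t/2$ for $t\le j<t'$, and hence
\[
\sum_{t\le j<t'}R_j^{-\beta}\le(2/S_t)^\beta\,\eta_t^{\beta-1}\sum_{t\le j<t'}\eta_j\le C\pi_t(1+X_t).
\]
Since $\sum R_j^{-\beta}=\infty$, there are almost surely only finitely many crossings. The non-crossing branches increase distances, so for each $t$ at most one value of $r_t$ tends to $0$ without a further crossing. These values come from countably many initial points. Thus $\PP_1(z_t\to0)=0$.
\end{proof}

\begin{remark}
Let $a>a_*$ and $\nu>0$. By~\eqref{eq:rm}, the schedule $\eta_t=(t+1)^{-\nu}$ converges to the minimum with positive probability exactly when $\nu>(1-a)(2-a)$. The schedule $\eta_t=\exp(-t^\nu)$ does so exactly when $\nu<3a-a^2-1$. Geometric decay fails almost surely, whatever its ratio.
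\end{remark}

\section{Summary}\label{sec:summary}
We determined the value of learning rate decay for the three-neuron network of~\cite{ma} with power-law inputs. It depends on whether GD returns from an overshoot in finite mean time, which happens when $(1-a)(2-a)<1$. In that range, decay replaces a power of $M$ by a power of $\log M$. When $(1-a)(2-a)>1$, no decaying schedule reaches the quadratic region faster, in order, than a constant learning rate.

The results concern the population loss of a one-parameter model with an exact power law. We do not know whether non-monotone schedules can reach the core in polylogarithmic time for $0<a\le a_*$, and we have not classified the convergent schedules for $M=\infty$ at $a=a_*$. It would also be interesting to find the threshold for non-separable losses in several dimensions.

\begin{thebibliography}{99}

\bibitem{adler} R.~L. Adler and B.~Weiss. The ergodic infinite measure preserving transformation of Boole. \emph{Israel Journal of Mathematics}, 16, 1973.

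\bibitem{aimino} R.~Aimino, H.~Hu, M.~Nicol, A.~T\"or\"ok, and S.~Vaienti. Polynomial loss of memory for maps of the interval with a neutral fixed point. arXiv:1402.4399, 2014.

\bibitem{bordelon} B.~Bordelon and F.~Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.

\bibitem{davis} D.~Davis, D.~Drusvyatskiy, K.~J. MacPhee, and C.~Paquette. Subgradient methods for sharp weakly convex functions. \emph{Journal of Optimization Theory and Applications}, 179, 2018.

\bibitem{goffin} J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Mathematical Programming}, 13, 1977.

\bibitem{jeong} Y.~Jeong and Y.~Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

\bibitem{kong} L.~Kong and M.~Tao. Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function. In \emph{Advances in Neural Information Processing Systems}, 2020.

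\bibitem{li} B.~Li, Z.~Wang, F.~Chen, S.~Zhao, R.~Zheng, and L.~Wu. Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay. arXiv:2602.06797, 2026.

\bibitem{lsv} C.~Liverani, B.~Saussol, and S.~Vaienti. A probabilistic approach to intermittency. \emph{Ergodic Theory and Dynamical Systems}, 19, 1999.

\bibitem{ma} C.~Ma, D.~Kunin, L.~Wu, and L.~Ying. Beyond the quadratic approximation: The multiscale structure of neural network loss landscapes. arXiv:2204.11326, 2022.

\bibitem{nguyen} H.~H. Nguyen, Q.~D.~T. Nguyen, D.~A. Nguyen, and S.~T. Maguluri. Almost sure convergence of stochastic approximation: An interplay of noise and step size. arXiv:2602.10580, 2026.

\bibitem{ozgul} G.~Ozgul, D.~Herman, J.~L. Kim, S.~H. Sureshbabu, and S.~Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.

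\bibitem{robbins} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22, 1951.

\bibitem{ye} Y.~Ye and K.~Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.

\bibitem{zhang} J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. In \emph{International Conference on Learning Representations}, 2020.

\end{thebibliography}
\end{document}
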